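# Generic Global Signed Angle Rigidity Beyond Angle Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of signed angles in a planar network divides the edges into classes, the connected components of its angle index graph. For one class, Huang and Jing showed that the angles determine a generic shape exactly when the graph has a Laman spanning subgraph. With more classes, infinitesimal rigidity no longer implies uniqueness. For any number of classes, we give one necessary and one sufficient combinatorial condition for every generic configuration to be determined up to similarity. For at most two classes the conditions coincide and yield a characterization that can be tested in polynomial time. Neither is exact in general. We prove two further sufficient conditions for generic uniqueness that allow any number of classes. The first, for at least four nodes, is that the angles remain infinitesimally rigid after any one node is deleted. The second is that the graph is 8-connected and all angles are measured at the nodes of some vertex cover. The constant 8 is best possible.

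## I. Introduction

Network localization and formation control both require local measurements to determine a global shape. For distances in the plane, Laman's theorem [1] describes generic local rigidity, and the theorem of Jackson and Jordán [2] describes generic uniqueness. For bearings the two notions agree [3], but the nodes need a common coordinate frame. Angles need no such frame [4], [5].

Huang and Jing [6] proved that the signed angles of a graph determine a generic shape if and only if the graph has a Laman spanning subgraph. They showed that any *angle connected* subset of the angles is enough, and that on a Laman graph the minimal such subsets are the only minimal sets that work. The graph characterization was later extended to unsigned angles, again with all angles available [7]. Angle connectivity makes the signed problem linear, because it fixes all edge directions up to one common rotation. It can fail when some measurements are missing or some nodes carry no sensor. Each class of edges then has its own unknown rotation.

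Most work on this nonlinear case concerns local rigidity. Dewar et al. [8] treated the classes as edge colors and characterized generic local rigidity for two colors. They also gave a two-colored framework that is infinitesimally rigid but not unique. Presenza et al. [9] related infinitesimal angle rigidity to bearing rigidity in directed networks. Uniqueness is known for angle sets built by certain vertex additions [5]. In the model of cameras observing landmarks, it has been analyzed for complete visibility [10], [11] and for some minimal problems with missing data [12]. We know of no earlier characterization of uniqueness even for two classes.

Our contributions, all for generic configurations in the plane, are as follows.

(i) We determine exactly when two sets of edges, each with known relative directions, are forced to rotate by the same angle modulo $\pi$; see Theorem 1.

(ii) We deduce a necessary and a sufficient condition for an arbitrary angle set to determine the shape. They coincide for at most two classes, and for one class they reduce to the Laman condition of [6]; see Theorem 2, our main result.

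(iii) For at least four nodes, infinitesimal rigidity after each single node deletion implies uniqueness; see Theorem 3.

(iv) In an 8-connected graph, measuring all angles at the nodes of any vertex cover gives uniqueness. This fails for some 7-connected graphs; see Theorem 4.

Section II collects the background. Section III proves (i) and (ii), and Section IV proves (iii). Section V treats localization and (iv). Section VI concludes, and the longer proofs are in the Appendix.

*Notations:* $\mathcal G=(\mathcal V,\mathcal E)$ is a simple graph with $n\ge3$ vertices and $\mathcal E\neq\varnothing$. We identify $\mathbb R^2$ with $\mathbb C$ and write $[x,y]=\det(x,y)$ and $x^{\otimes2}=xx^\top$. A *configuration* $p$ assigns distinct points to the vertices. It is *generic* if its $2n$ real coordinates are algebraically independent over $\mathbb Q$. For an edge $e=uv$, oriented arbitrarily, $p_e=p_u-p_v$. A *similarity* is a map $z\mapsto az+b$ with $a,b\in\mathbb C$ and $a\ne0$. "Semidefinite" allows either sign.

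## II. Preliminaries

### A. Graph Rigidity Theory

For generic $p$, the linear forms $u\mapsto p_e^\top u_e$ define the rigidity matroid on pairs of vertices. We write $r$ for its rank and $\operatorname{cl}$ for its closure. Auxiliary edge sets may contain parallel edges. We use the following standard facts [1], [13].

**(F1)** An edge set is independent if and only if each nonempty subset spanning $\nu$ vertices has at most $2\nu-3$ edges. A *Laman graph* is an independent set with $2\nu-3$ edges on $\nu\ge2$ vertices, so a single edge is one. Its closure contains all pairs of its vertices. A circuit has $2\nu-2$ edges, and deleting any one of them leaves a Laman graph. A circuit is either a parallel pair or a simple graph of minimum degree at least three. Joining a new vertex to two distinct old vertices raises the rank by two.

**(F2)** Let $p$ be generic, or an invertible linear image of a generic configuration. The equations $[p_e,q_e]=0$, $e\in F$, in the unknown $q$ have rank $r(F)$. They imply the same equation for each $e\in\operatorname{cl}F$. If $F$ is a Laman graph, they force $q=cp+\xi$ on its vertices, with $c$ real.

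A *stress* of $F$ at $p$ is a vector $\sigma\in\mathbb R^F$ such that
$$\sum_{e\in F}\sigma_e\,p_eq_e^\top=0\quad\text{for all }q\in(\mathbb R^2)^{\mathcal V}.\tag{1}$$
For generic $p$ the stresses form a space whose dimension is the nullity $|F|-r(F)$. An invertible linear map applied to $p$ does not change this space.

### B. Angle Index Sets

As in [6], an *angle index set* (AIS) $\mathcal T$ is a set of triples $(i,j,k)$ such that $ji$ and $jk$ are distinct edges. The triple stands for the signed angle in $[0,2\pi)$ from $p_i-p_j$ to $p_k-p_j$. The *angle index graph* has vertex set $\mathcal E$, and each triple joins $ji$ to $jk$. We call its components the *classes* of $\mathcal T$. Thus $\mathcal T$ is angle connected when it has one class.

A configuration $q$ is a *twin* of $p$ if the angles in $\mathcal T$ agree at $p$ and $q$. The *turn* of an edge $e$ is the unit complex number with the same argument as $q_e/p_e$. So $q$ is a twin of $p$ exactly when the turn is constant on each class.

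**Definition 1.** An AIS is *generically globally signed angle rigid* (generically GSAR) if every twin of every generic $p$ is similar to $p$. It is *generically infinitesimally signed angle rigid* (generically ISAR) if the Jacobian of its angles has rank $2n-4$ at some, and hence at every generic, configuration.

The configurations that have a dissimilar twin form a semialgebraic set defined over $\mathbb Q$. Hence "every generic $p$" may be replaced by "almost every $p$". By the constant rank theorem, generically GSAR implies generically ISAR.

### C. Generic Twins

Let $\operatorname{td}(a\mid b)$ be the transcendence degree of the real coordinates of $a$ over the field generated by those of $b$. We write $\operatorname{td}(a)$ when $b$ is empty, and we have $\operatorname{td}(a,b)=\operatorname{td}(b)+\operatorname{td}(a\mid b)$. On a semialgebraic set defined over $\mathbb Q(b)$, the maximum of $\operatorname{td}(\cdot\mid b)$ is the dimension of the set. For an algebraic map defined over $\mathbb Q$, the value at a generic point has transcendence degree equal to the maximum rank of the Jacobian.

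**Lemma 1.** If $\mathcal T$ is not generically GSAR, then there are dissimilar twins $p,q$, both generic, with $\operatorname{td}(p,q)\ge2n+4$.

*Proof.* Let $p$ be generic with a dissimilar twin. Let $a$ list the sines and cosines of the angles in $\mathcal T$, and let $\rho=\operatorname{td}(a)\le2n-4$.

If $\rho<2n-4$, the twins of $p$ form a set of dimension at least $2n-\rho$. Choose one with $\operatorname{td}(q\mid p)\ge2n-\rho>4$; it cannot be similar to $p$. If $\rho=2n-4$, let $q$ be the image of a dissimilar twin under a generic similarity. Again $\operatorname{td}(q\mid p)\ge2n-\rho$.

Since $a$ is algebraic over both $p$ and $q$, in either case $\operatorname{td}(q)=\rho+\operatorname{td}(q\mid a)\ge\rho+\operatorname{td}(q\mid p)\ge2n$. ∎

## III. Angle Index Sets for Global Signed Angle Rigidity

In this section we first study two disjoint edge sets $\mathcal R$ and $\mathcal B$, called red and blue. We then apply the result to the classes of an AIS.

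### A. Locked Pairs and Stresses

Put
$$\kappa(\mathcal R,\mathcal B)=r(\mathcal R)+r(\mathcal B)-r(\mathcal R\cup\mathcal B).$$
If each color is independent, this is the nullity of their union.

**Definition 2.** The pair $(\mathcal R,\mathcal B)$ is *locked* if at least one of the following holds:

- (L1) $\kappa(\mathcal R,\mathcal B)\ge2$;
- (L2) some circuit $\mathcal C\subseteq\mathcal R\cup\mathcal B$ meets both colors, and $\mathcal C\cap\mathcal R$ or $\mathcal C\cap\mathcal B$ is a Laman graph.

For a stress $\sigma$ of $\mathcal R\cup\mathcal B$ at a generic $p$, define the symmetric $2\times2$ matrix
$$\Theta(\sigma)=\sum_{e\in\mathcal R}\sigma_e\,p_e^{\otimes2}.$$
Let $Y(\mathcal R,\mathcal B)$ be the linear space of all these matrices. By (1), exchanging the colors changes only the sign of $\Theta$. Replacing $p$ by $Ap$ replaces $\Theta$ by $A\Theta A^\top$.

The trace of $\Theta$ governs local rigidity and was used for that purpose in [8]. For uniqueness we need the whole matrix. The case $\kappa=1$ of the next lemma is in essence the two-color theorem of [8].

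**Lemma 2.** For generic $p$, $\dim Y(\mathcal R,\mathcal B)\ge\min\{\kappa(\mathcal R,\mathcal B),2\}$. Parallel edges are allowed.

*Proof.* See Appendix A. ∎

**Lemma 3.** Let $\mathcal R\cup\mathcal B$ be a circuit with both colors nonempty and neither a Laman graph. Then there is a generic $p$ at which $\Theta(\sigma)$ is indefinite for every nonzero stress $\sigma$.

*Proof.* See Appendix B. ∎

Let $\mathcal C=\mathcal R\cup\mathcal B$ be a circuit on $\nu$ vertices, and assign a vector $d_e=(x_e,y_e)^\top$ to each edge. With one vertex fixed at the origin, the equations $[d_e,q_e]=0$ form a square system. Its determinant $\tau(d)$ is the homogeneous form of Martin's tree polynomial [14]. Laplace expansion gives
$$\tau(d)=\sum_T\pm\prod_{e\in T}x_e\prod_{e\notin T}y_e,\tag{2}$$
where $T$ runs over the spanning trees of $\mathcal C$ whose complements are also spanning trees. Since $[Ad_e,q_e]=[d_e,\operatorname{adj}(A)q_e]$, we have
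$$\tau(Ad)=(\det A)^{\nu-1}\tau(d).\tag{3}$$

At $d=(p_e)$ the system has a translate of $p$ as a solution, so $\tau$ vanishes. For generic $p$ it has corank one, and its left kernel is spanned by the stress $\sigma$. Hence the differential of $\tau$ there is $c\sum_e\sigma_e[\dot d_e,p_e]$ for some $c\ne0$.

For a $2\times2$ matrix $g$, let $g\cdot d$ be obtained by applying $g$ to the red vectors only. The homogeneous polynomial $\Phi(g)=\tau(g\cdot(p_e))$ vanishes at $I$, and its differential at $I$ is
$$\ell(X)=c\sum_{e\in\mathcal R}\sigma_e[Xp_e,p_e].\tag{4}$$
Every quadratic form on $\mathbb R^2$ can be written as $x\mapsto[Xx,x]$. So $\ell\neq0$ by Lemma 2.

**Lemma 4.** Under the hypotheses of Lemma 3, $\Phi$ has no linear factor at any generic $p$.

*Proof.* See Appendix C. ∎

### B. Equivalence of Locking and Equal Turns

**Theorem 1.** Let $\mathcal R$ and $\mathcal B$ be disjoint edge sets on $\mathcal V$.

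(i) Suppose the pair is locked and $p$ is generic. If a configuration $q$ has $q_e\in\mathbb R\,p_e$ on $\mathcal B$ and $q_e\in\mathbb R\,\mathrm e^{\mathrm i\theta}p_e$ on $\mathcal R$, then $\sin\theta=0$.

(ii) Suppose the pair is not locked. Then there are a generic $p$, a configuration $q$ and $\theta\in(0,\pi)$ such that the turn is $1$ on $\mathcal B$ and $\mathrm e^{\mathrm i\theta}$ on $\mathcal R$.

*Proof.* **Part (i) under (L2).** By symmetry, let $\mathcal C\cap\mathcal R$ be a Laman graph, and let $\sigma$ be a nonzero stress of $\mathcal C$. By Lemma 2, $\Theta=\Theta(\sigma)\neq0$. So $\operatorname{tr}(A\Theta A^\top)\ne0$ for some invertible rational $A$. This is the trace at the generic configuration $Ap$, and therefore the trace is nonzero at every generic configuration.

By (F2), $q_e=t\mathrm e^{\mathrm i\theta}p_e$ on $\mathcal C\cap\mathcal R$ for a single real $t\ne0$. Now (1) gives
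$$0=\sum_{e\in\mathcal C}\sigma_e[p_e,q_e]=t\sin\theta\,\operatorname{tr}\Theta .$$
Hence $\sin\theta=0$.

**Part (i) under (L1).** Put $\rho=r(\mathcal R\cup\mathcal B)$. Let $m(p)$ list the slopes of the red and blue edges, as points of the projective line. By (F2), the slopes of any configuration have transcendence degree at most $\rho$.

Let $g\in\mathrm{PGL}_2(\mathbb R)$ act on the red slopes only, and consider the map $(p,g)\mapsto g\cdot m(p)$. Up to scaling, the rows of its Jacobian at $(p,I)$ are $[p_e,\dot p_e]$ for blue $e$ and $[p_e,\dot p_e+Xp_e]$ for red $e$. The left kernel consists of the stresses with $\Theta(\sigma)=0$. So the rank is $\rho+\dim Y$, which is at least $\rho+2$ by Lemma 2.

Suppose $\sin\theta\ne0$, and let $Q$ be the rotation by $\theta$. Choose $A\in\mathrm{GL}_2(\mathbb R)$ generic over $p,q,Q$, and put $h=AQA^{-1}$, regarded in $\mathrm{PGL}_2(\mathbb R)$. Then $m(Aq)=h\cdot m(Ap)$. The pair $(A,Ap)$ is generic, and the fixed points of $h$ on the complex projective line are $A(1,\pm\mathrm i)^\top$. Hence $\operatorname{td}(h\mid Ap)\ge2$.

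Choose $g_0\in\mathrm{PGL}_2(\mathbb R)$ generic over all these data, and put
$$g_1=g_0h^{-1},\qquad \Psi=g_0\cdot m(Ap)=g_1\cdot m(Aq).$$
The rank computation gives $\operatorname{td}(\Psi)\ge\rho+2$. Also $\operatorname{td}(g_1\mid\Psi)\ge\operatorname{td}(h\mid Ap,g_0)\ge2$. Therefore
$$\rho+4\le\operatorname{td}(\Psi,g_1)=\operatorname{td}(m(Aq),g_1)\le\rho+3,$$
a contradiction.

**Part (ii).** Add blue edges outside the current closure, one at a time, until the rank is $2n-3$. This changes neither $\kappa$ nor the circuits. Choose bases $\mathcal R_0$ of $\mathcal R$ and $\mathcal B_0$ of $\mathcal B$. Their union has nullity $\kappa\le1$.

If $\kappa=0$, let $\mathcal L$ be this union. If $\kappa=1$, the union contains a unique circuit $\mathcal C$. This circuit meets both colors, and neither of its two parts is a Laman graph. In that case obtain $\mathcal L$ from the union by deleting one edge $e_0\in\mathcal C$.

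Let $d_e=\mathrm e^{\mathrm i\theta}p_e$ on red edges and $d_e=p_e$ on blue edges. Let $p^0$ be an invertible linear image of a generic configuration. For $(p,\theta)$ near $(p^0,0)$, the equations $[d_e,q_e]=0$, $e\in\mathcal L$, are independent. Let $q$ be the orthogonal projection of $p$ onto their solution space. It depends continuously on $(p,\theta)$ and equals $p$ when $\theta=0$.

Suppose that $p$ is generic and that $q$ satisfies the equations on all of $\mathcal R_0\cup\mathcal B_0$. By (F2), applied to $q$ and to $\mathrm e^{-\mathrm i\theta}q$, it satisfies them on $\mathcal R\cup\mathcal B$. As $q$ is close to $p$, it is then a configuration with the required turns. This settles the case $\kappa=0$.

For $\kappa=1$, let $F(p,\theta)$ be the value of $\tau$ at $(d_e)_{e\in\mathcal C}$. When $F=0$, the equation of $e_0$ follows from the others. It remains to choose $p^0$ so that $F$ has zeros arbitrarily close to $(p^0,0)$ with $p$ generic and $\theta>0$.

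Since $F(p,0)=0$, the function $\psi=F/\theta$ is analytic. Take $p^*$ from Lemma 3 applied to $\mathcal C$, with the associated $\Theta$, $\Phi$ and $\ell$. Let $J$ be the rotation by $\pi/2$, and put $J_A=A^{-1}JA$. By (3) and (4),
$$F(Ap^*,\theta)=(\det A)^{\nu-1}\,\Phi(\cos\theta\,I+\sin\theta\,J_A),$$
$$\psi(Ap^*,0)=(\det A)^{\nu-1}\ell(J_A)=-c\,(\det A)^{\nu-2}\operatorname{tr}(A\Theta A^\top).\tag{5}$$

The matrices $aI+bJ_A$ with $b\ne0$ are exactly the real matrices with nonreal eigenvalues, and they form an open set. Because $\Theta$ is indefinite, (5) shows that this set meets the hyperplane $\ker\ell$. By Lemma 4, $\Phi$ does not vanish on the whole intersection. Since $\ell(I)=0$, we obtain an $A$ such that $p^0=Ap^*$ satisfies
$$\psi(p^0,0)=0,\qquad\psi(p^0,\cdot)\not\equiv0 .$$

Put $Z=A\Theta A^\top$. Along $(I+tZ)A$, the trace in (5) has derivative $2\operatorname{tr}Z^2>0$ at $t=0$. Thus $\psi(\cdot,0)$ takes both signs in every neighborhood of $p^0$. Choose an arbitrarily small $\theta_1>0$ with $\psi(p^0,\theta_1)\ne0$. Arbitrarily close to $p^0$ there is then a nonempty open set on which $\psi(p,0)$ and $\psi(p,\theta_1)$ have opposite signs. For a generic $p$ in this set, the intermediate value theorem gives $\theta\in(0,\theta_1)$ with $F(p,\theta)=0$. ∎

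### C. The Uniqueness of Shape

We can now state the main result.

**Theorem 2.** Let $\mathcal T$ be an AIS of $\mathcal G$.

(i) If $\mathcal T$ is generically GSAR, then $\mathcal G$ has a Laman spanning subgraph, and every division of the classes into two nonempty groups gives a locked pair.

(ii) Suppose that $\mathcal G$ has a Laman spanning subgraph. Suppose also that the classes can be reduced to a single set by repeatedly replacing two sets that form a locked pair by their union. Then $\mathcal T$ is generically GSAR.

(iii) In particular, an AIS with two classes is generically GSAR if and only if $\mathcal G$ has a Laman spanning subgraph and the two classes are locked.

*Proof.* (i) If $r(\mathcal E)<2n-3$, the equations in (F2) have a solution $u$ that is not of the form $cp+\xi$ with real $c$. For small $t\ne0$, the configuration $p+tu$ is then a dissimilar twin of $p$. If some division is not locked, Theorem 1(ii) gives a twin of a generic configuration with two different turns. Such a twin is not similar to $p$.

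(ii) Let $q$ be a twin of a generic $p$. By induction and Theorem 1(i), the turn is constant up to sign on every set that is formed, and finally on $\mathcal E$. By (F2), $q$ is similar to $p$.

(iii) For two classes the conditions in (i) and (ii) are the same. ∎

**Remark 1.** The conditions in (ii) and (iii) can be tested in polynomial time, since ranks and circuits are computed by the pebble game [15]. When $\kappa=1$, only the circuit in $\mathcal R_0\cup\mathcal B_0$ needs to be examined, because the proof of Theorem 1(ii) uses no other. When $\kappa=0$, the same proof shows that the pair is not locked. Enlarging either set preserves (L1) and (L2), so the order of merging is immaterial.

### D. Minimal Angle Index Sets

A generically GSAR set has at least $2n-4$ angles. With $k$ classes the Jacobian has rank at most $|\mathcal E|-k$, so such a set also has $k\le|\mathcal E|-2n+4$. On a Laman graph this forces $k=1$, as in [6, Theorem 7]. Theorem 2 therefore decides every AIS on every graph with at most $2n-2$ edges.

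**Corollary 1.** An AIS with two classes and $2n-4$ angles is generically GSAR if and only if the following hold: $\mathcal G$ is a Laman spanning subgraph plus one edge, its unique circuit meets both classes, and at least one of the two intersections is a Laman graph.

*Proof.* The angle index graph has two components and $2n-4$ edges, so $|\mathcal E|\le2n-2$. If $r(\mathcal E)=2n-3$, then $\kappa\le1$, and only (L2) can hold. Apply Theorem 2(iii). ∎

**Example 1.** On $K_4$, the set $\{(2,1,3),(3,1,4),(2,3,4),(2,4,3)\}$ has a star and a triangle as its classes. It is generically GSAR; this is the classical resection problem. Now replace $(3,1,4)$ by $(1,4,2)$. The new set is generically ISAR by [8]. Neither class is a Laman graph, so it is not generically GSAR.

On $K_5$, take the angles of a pentagon and of the complementary pentagram. Here $\kappa=5+5-7=3$, so this set is generically GSAR.

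**Remark 2.** The condition in Theorem 2(i) is not sufficient for three classes, because of the three-view ambiguity of [10]. Take $K_{3,5}$ with all angles at the three vertices of degree five. Every division has $\kappa=5+10-13=2$. Place the other five points inside the triangle formed by those three vertices. Replacing the five points by their isogonal conjugates negates every angle. Reflecting the whole plane then restores the angles and gives a dissimilar twin.

The condition in Theorem 2(ii) is not necessary in general. In $K_{8,8}$ with all angles at the vertices of one side, no two classes are locked, yet this AIS is generically GSAR by Theorem 4 below.

## IV. A Rank Condition for Any Number of Classes

When all angles are available, the rank of the Jacobian decides uniqueness [6, Theorem 3]. Example 1 shows that this fails for general AISs. The next result shows that $n$ rank tests can still certify generic uniqueness. It is the analogue for angles of Tanigawa's theorem on vertex-redundant distance rigidity [16].

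Let $\mathcal T-v$ be the AIS on $\mathcal V\setminus\{v\}$ formed by the triples that avoid $v$.

**Theorem 3.** If $n\ge4$ and $\mathcal T-v$ is generically ISAR for every vertex $v$, then $\mathcal T$ is generically GSAR.

*Proof.* Suppose not, and take $p,q$ from Lemma 1. Normalize both by similarities so that vertices $1$ and $2$ lie at $0$ and $1$. Call the remaining points $z_i$ and $w_i$, $i\ge3$, respectively. The numbers $z_i,\bar z_i$ are algebraically independent, so the partial derivatives with respect to them extend to the algebraic closure of the field they generate.

The *shape* of a set of points is given by the ratios of their differences. For each $v$, the angles of $\mathcal T-v$ have transcendence degree $2(n-1)-4$. Hence the shape of $q$ on $\mathcal V\setminus\{v\}$ is algebraic over these angles, and so over the shape of $p$ on that set. In particular each $w_i$ is algebraic over the $z_j,\bar z_j$. Taking $v=j$ shows that $\partial_{z_j}$ and $\partial_{\bar z_j}$ annihilate $w_i$ for $j\ne i$.

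Taking $v=2$ shows that $\sum_kz_k\partial_{z_k}$ annihilates $w_i/w_j$. So $z_i\partial_{z_i}w_i/w_i$ has the same value $a$ for all $i$. As there are at least two indices $i$, all partial derivatives of $a$ vanish, and $a$ is an algebraic number. Taking $v=1$ shows in the same way that $(z_i-1)\partial_{z_i}w_i/(w_i-1)$ is an algebraic number $a'$ independent of $i$.

If $a\ne0$, eliminating $\partial_{z_i}w_i$ gives
$$w_i=\frac{a'z_i}{(a'-a)z_i+a},\qquad\text{and then}\qquad a=\frac{z_i\partial_{z_i}w_i}{w_i}=\frac{a}{(a'-a)z_i+a}.$$
Hence $a=a'=1$ and $w_i=z_i$ for all $i$, contrary to dissimilarity. So $\partial_{z_i}w_i=0$ for all $i$.

The same argument with $\bar z_i$ in place of $z_i$ leaves two possibilities. Either all derivatives of the $w_i$ vanish, or $w_i=\bar z_i$ for all $i$. The first contradicts the genericity of $q$. The second negates every angle of the nonempty set $\mathcal T$, and no angle of a generic configuration is $0$ or $\pi$. ∎

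## V. Network Localization with Passive Nodes

### A. Problem Formulation

Let $\mathcal S\subseteq\mathcal V$ be the set of nodes that carry a sensor, and call the other nodes *passive*. Each sensor measures the signed angles between its neighbors, which defines an AIS $\mathcal T_{\mathcal S}$. The setting of [6] is $\mathcal S=\mathcal V$. An edge between two passive nodes carries no information, so we assume that $\mathcal S$ is a vertex cover.

If $\mathcal T_{\mathcal S}$ is generically GSAR, then two nodes of known position localize a generic network, since a similarity with two fixed points is the identity. The number of classes is not bounded. In a bipartite network of sensors and passive nodes, every sensor forms its own class.

### B. A Sharp Connectivity Condition

For distances, 6-connectivity implies generic local rigidity [17] and uniqueness [2]. We obtain the corresponding threshold for the present model.

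**Theorem 4.** If $\mathcal G$ is 8-connected, then $\mathcal T_{\mathcal S}$ is generically GSAR for every vertex cover $\mathcal S$. There is a 7-connected graph with a vertex cover $\mathcal S$ for which $\mathcal T_{\mathcal S}$ is not even generically ISAR.

*Proof.* See Appendix D. ∎

## VI. Conclusion

We extended the generic Laman characterization of [6] from angle connected sets to sets with two classes, where the additional requirement is that the classes be locked. For any number of classes we gave a necessary condition and three sufficient ones, including a sharp connectivity bound for networks with passive nodes.

We have not characterized uniqueness for three or more classes. By Remark 2, such a characterization must account for isogonal conjugation. Our results also do not address special configurations or higher dimensions.

## VII. Appendix: Proofs of Lemmas and Theorems

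### A. Proof of Lemma 2

We start with a construction that is used again in Appendix B. Let $\mathcal R$ and $\mathcal B$ each be independent. Let $v$ have exactly three edges $v1,v2,v3$, all in one simple circuit. After exchanging the colors if necessary, $v1$ and $v2$ are blue. Put $\varepsilon=1$ if $v3$ is red, and $\varepsilon=0$ otherwise.

Obtain $\mathcal R'$ and $\mathcal B'$ by deleting the edges at $v$. Obtain $\mathcal B^+$ from $\mathcal B'$ by adding new blue edges $12,13,23$. Deleting $v$ from the circuit leaves a Laman graph, so the new edges lie in $\operatorname{cl}(\mathcal R'\cup\mathcal B')$.

For each new edge $ij$, choose a stress $\sigma^{ij}$ of $\mathcal R'\cup\mathcal B'+ij$ that has value $1$ on it and is rational in the positions other than $p_v$. Put $\Theta^{ij}=\Theta(\sigma^{ij})$. Then
$$Y(\mathcal R',\mathcal B^+)=Y(\mathcal R',\mathcal B')+\operatorname{span}\{\Theta^{ij}\},\tag{6}$$
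$$\kappa(\mathcal R',\mathcal B^+)=\kappa(\mathcal R',\mathcal B')+r(\mathcal B^+)-r(\mathcal B').\tag{7}$$
If $\varepsilon=0$, then $r(\mathcal B^+)+2=r(\mathcal B\cup\mathcal B^+)\ge r(\mathcal B)=r(\mathcal B')+3$. So in that case
$$\kappa(\mathcal R',\mathcal B^+)\ge\kappa(\mathcal R',\mathcal B')+1,\quad\text{with equality only if }\mathcal B^+\subseteq\operatorname{cl}\mathcal B.\tag{8}$$

Let $\beta_1,\beta_2,\beta_3$ be the barycentric coordinates of $z=p_v$ with respect to $p_1,p_2,p_3$. For every $q$,
$$\sum_i\beta_i(p_i-z)(q_i-q_v)^\top=\sum_{i<j}\beta_i\beta_j(p_i-p_j)(q_i-q_j)^\top .$$
In the stress $\sum_{i<j}\beta_i\beta_j\sigma^{ij}$ we may therefore replace the three new edges by the edges $vi$ with weights $\beta_i$. The result is a stress of $\mathcal R\cup\mathcal B$, with matrix
$$\Theta(z)=\sum_{i<j}\beta_i\beta_j\Theta^{ij}+\varepsilon\,\beta_3\,(z-p_3)^{\otimes2}.\tag{9}$$
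The three products $\beta_i\beta_j$ are linearly independent polynomials in $z$.

We now prove the lemma by induction on the number $\nu$ of vertices that meet an edge. Let $k=\min\{\kappa,2\}\ge1$. Deleting edges can only shrink $Y$. We may thus assume that each color is independent, that the nullity is $k$, and that every edge lies in a circuit.

There are at most $2\nu-1$ edges, so some vertex $v$ has degree at most three. By (F1), either $v$ meets only a parallel pair $vu$, or the construction above applies. In both cases deleting $v$ lowers the nullity by exactly one. By induction, $Y'=Y(\mathcal R',\mathcal B')$ has dimension at least $k-1$.

Suppose the lemma fails. Then $Y(\mathcal R,\mathcal B)=Y'$, and this space has dimension $k-1\le1$. It does not depend on $p_v$, and $p_v$ is generic over the other positions. So $Y'$ contains $(z-p_u)^{\otimes2}$ for all $z$ in the first case, and $\Theta(z)$ for all $z$ in the second.

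The first case is impossible, since these matrices span three dimensions. The second is impossible for $\varepsilon=1$, by the same observation applied to the cubic part of (9). For $\varepsilon=0$, all $\Theta^{ij}$ lie in $Y'$. Then (6) gives $\dim Y(\mathcal R',\mathcal B^+)=k-1$, while (8) gives $\kappa(\mathcal R',\mathcal B^+)\ge k$. This contradicts the induction hypothesis. ∎

### B. Proof of Lemma 3

We first prove the following claim, with parallel edges allowed.

*Claim. If $\kappa(\mathcal R,\mathcal B)\ge1$ and $Y(\mathcal R,\mathcal B)$ consists of semidefinite matrices at every generic $p$, then some pair of vertices lies in $\operatorname{cl}\mathcal R\cap\operatorname{cl}\mathcal B$.*

A semidefinite matrix of trace zero vanishes, so a linear space of semidefinite matrices has dimension at most one. We use induction on the number of vertices, and may assume that $\mathcal R\cup\mathcal B$ is a circuit meeting both colors. For a parallel pair the claim is clear. Otherwise there is a vertex $v$ of degree three, and $\kappa(\mathcal R',\mathcal B')=0$. By continuity, the matrix (9) is semidefinite for all $z$.

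*Case $\varepsilon=0$.* The ratios $(\beta_2\beta_3:\beta_1\beta_3:\beta_1\beta_2)$ are dense in the real projective plane. So by (6), $Y(\mathcal R',\mathcal B^+)$ consists of semidefinite matrices. Lemma 2 gives $\kappa(\mathcal R',\mathcal B^+)\le1$. Hence equality holds in (8), and $\operatorname{cl}\mathcal B^+\subseteq\operatorname{cl}\mathcal B$. The induction hypothesis for $(\mathcal R',\mathcal B^+)$ proves the claim.

*Case $\varepsilon=1$.* Let $b(z)$ be the linear part of $\beta_3$. The trace of (9) is a cubic with leading part $b(z)|z|^2$, so it has infinitely many real zeros. The whole matrix vanishes at each of them. Its entries therefore have a nonconstant common factor. The leading part of this factor divides every entry of $b(z)z^{\otimes2}$, so it is proportional to $b$. Thus
$$\Theta(z)=(\beta_3-t_0)\,\Xi(z)$$
for a real constant $t_0$. Here $\Xi$ is everywhere semidefinite and has leading part $z^{\otimes2}$.

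If $\Xi$ vanishes at a point $z_0$, then $\Xi(z)=(z-z_0)^{\otimes2}$. To see this, write $\Xi(z_0+\zeta)=\zeta^{\otimes2}+N(\zeta)$ with $N$ linear. The matrices $t\zeta^{\otimes2}+N(\zeta)$ are semidefinite for all real $t$, so $N(\zeta)$ is a multiple of $\zeta^{\otimes2}$. For a basis $\zeta_1,\zeta_2$, the matrices $\zeta_1^{\otimes2}$, $\zeta_2^{\otimes2}$ and $(\zeta_1+\zeta_2)^{\otimes2}$ are independent. Linearity then forces $N=0$.

In particular $\Xi$ has at most one zero. But $\Theta$ vanishes at $p_1,p_2,p_3$, and $\beta_3$ vanishes at $p_1,p_2$. Hence $t_0=0$ and $\Xi=(z-p_3)^{\otimes2}$. By (9), all $\Theta^{ij}$ vanish. By (6), Lemma 2 and (7), the edges $12,13,23$ lie in $\operatorname{cl}\mathcal B'$. Since $v1$ and $v2$ are blue, the red edge $v3$ lies in $\operatorname{cl}\mathcal B$. This proves the claim.

Now suppose Lemma 3 fails for the circuit $\mathcal C=\mathcal R\cup\mathcal B$, and take a pair $e\in\operatorname{cl}\mathcal R\cap\operatorname{cl}\mathcal B$. If $e\in\mathcal R$, then $\mathcal B+e$ is dependent, so $\mathcal R=\{e\}$ is a Laman graph. The case $e\in\mathcal B$ is symmetric. Otherwise there are circuits $\mathcal C_1\subseteq\mathcal R+e$ and $\mathcal C_2\subseteq\mathcal B+e$ through $e$. By circuit elimination, $(\mathcal C_1\cup\mathcal C_2)-e$ contains a circuit, which must be $\mathcal C$. So $\mathcal R=\mathcal C_1-e$ is a Laman graph. Each case contradicts the hypothesis. ∎

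### C. Proof of Lemma 4

The polynomial $\tau$ is irreducible, by the following argument from [14]. It is linear in each $d_e$, so the two factors of a nontrivial factorization would involve complementary sets of edges. One factor would vanish at $d=(p_e)$ for all $p$. This is impossible, because the slopes of a proper subset of a circuit satisfy no relation.

Write
$$\tau(g\cdot d)=(\det g)^hP(g,d),\qquad \det g\nmid P .$$
The substitution $d\mapsto g\cdot d$ is an automorphism of $\mathbb C[g,d,1/\det g]$, so $P$ is irreducible. It is homogeneous in $g$ of degree $\delta=|\mathcal R|-2h$. Since $\Phi(I)=0$ and $\Phi\not\equiv0$, we have $\delta\ge1$. By the definition of $P$ and by (3), for invertible $g_1,g_2$,
$$P(g_1gg_2,d)=\text{const}\cdot P(g,\tilde d).\tag{10}$$
Here the constant is nonzero, and $\tilde d$ is obtained by applying $g_2$ to the red vectors and $g_1^{-1}$ to the blue ones.

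Suppose $\Phi$ has a linear factor at a generic $p$. We show first that $\delta=1$, and then that one color is a Laman graph.

*Step 1: $P(\cdot,d)$ has a linear factor for every $d$.* The complex $d$ for which $P(\cdot,d)$ is divisible by a linear form make up a Zariski closed set defined over $\mathbb Q$. It contains $(p_e)$ for a generic $p$, and hence for all $p$. It is invariant under scaling each $d_e$ and, by (10), under $d\mapsto g\cdot d$ for invertible $g$.

At a generic $p$, the variations of $p$ and of the scalings span the hyperplane $\sum_e\sigma_e[\dot d_e,p_e]=0$. The variations of $g$ leave this hyperplane, because $\ell\ne0$. So the closed set is the whole space.

*Step 2: $\delta=1$.* Let $K=\mathbb C(d)$. The polynomial $P\in K[g]$ is irreducible and, by Step 1, has a linear factor over $\overline K$. So it is a product of $\delta$ conjugate linear forms, no two of them proportional. Suppose $\delta\ge2$, and let $\Lambda$ be the two-dimensional space of matrices on which two of these forms vanish.

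Fix an edge $e$, let $K_e=\mathbb C(d_f:f\ne e)$, and write $P=x_eP'+y_eP''$ with $P',P''\in K_e[g]$. These two polynomials are coprime, because $P$ is irreducible. The derivations $\partial_{x_e}$ and $\partial_{y_e}$ extend to $\overline K$, and the product rule shows that $P'$ and $P''$ vanish on $\Lambda$. Their common zero set has dimension two. So $\Lambda$ is one of its components and is defined over $\overline{K_e}$.

This holds for every $e$, and $\bigcap_e\overline{K_e}=\mathbb C$. Hence $\Lambda$ is defined over $\mathbb C$. It then contains a complex matrix $g_0$ of rank one, and $P(g_0,d)=0$ for all $d$. By (10) the same holds for every matrix of rank one. So $\det g$ divides $P$, a contradiction. Thus $\delta=1$.

*Step 3: one color is a Laman graph.* Now $|\mathcal R|=2h+1$, and $\tau(\operatorname{diag}(t,1)\cdot d)$ has degree at most $h+1$ in $t$. The monomials in (2) are distinct. So every tree $T$ in (2), with complement $T'$, satisfies
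$$|T\cap\mathcal R|-|T'\cap\mathcal R|\le1.\tag{11}$$
These trees are the common bases of the graphic matroid of $\mathcal C$ and its dual. At least one exists, because $\tau\ne0$.

We use Frank's weight-splitting theorem [18]: if $T$ is a common base of two matroids of maximum weight for an integer weight $w$, then $w=w_1+w_2$ with integer $w_1,w_2$ such that $T$ is a $w_i$-maximum base of the $i$-th matroid. Apply it to the indicator function of $\mathcal R$. We obtain $1_{\mathcal R}=f-f'$ with integer $f,f'$, where $T$ is an $f$-maximum spanning tree and $T'$ is an $f'$-maximum spanning tree.

Let $r_1$ be the graphic rank, and put $\eta(F)=2r_1(F)-|F|$. A maximum spanning tree contains $r_1(F)$ edges of each upper level set $F$ of the weight. Therefore
$$|T\cap\mathcal R|-|T'\cap\mathcal R|=\sum_{j\in\mathbb Z}\eta(\{f\ge j\})+\sum_{j\in\mathbb Z}\eta(\{f'\ge j\}).$$
We have $\eta(\varnothing)=\eta(\mathcal C)=0$. Every other $F\subset\mathcal C$ is independent in the rigidity matroid. Applying (F1) to its connected components gives $\eta(F)\ge1$, with equality only if $F$ is a Laman graph.

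By (11), at most one term on the right is nonzero. So one of $f,f'$ is constant, and the other has $\mathcal R$ or $\mathcal B$ as an upper level set with $\eta=1$. That color is a Laman graph, contrary to the hypothesis. ∎

### D. Proof of Theorem 4

The proof combines the count of Lovász and Yemini [17] with the random vertex orderings of Villányi [19]. Suppose that $\mathcal G$ is 8-connected and that $\mathcal T_{\mathcal S}$ is not generically GSAR. Take $p,q$ from Lemma 1. We shall show that $\operatorname{td}(p,q)\le2n$, which contradicts that lemma.

All edges at a sensor $v$ have a common turn $\gamma_v$. Put $X_v=(p_v,q_v,\gamma_v)$ for a sensor, and $X_v=(p_v,q_v)$ for a passive node.

For a similarity $\mu$, call the set $\{v:q_v=\mu(p_v)\}$ a *body* if it has at least six vertices. Write $\mu_W(z)=a_Wz+b_W$ for the similarity of the body $W$. No body equals $\mathcal V$. Let $N$ be the number of bodies, let $s_v$ be the number that contain $v$, and put $\mathcal V_2=\{v:s_v\ge2\}$. Let $X_0$ consist of all $\mu_W$ together with the points $p_v$, $v\in\mathcal V_2$.

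The first lemma is an independence statement of the kind proved in scene analysis [20].

**Lemma 5.** $\operatorname{td}(X_0)\le4N+\sum_{v\in\mathcal V_2}(4-2s_v)$.

*Proof.* Consider the complex linear equations $a_Wp_v+b_W-q_v=0$, for $v\in W\cap\mathcal V_2$, in the unknowns $a_W,b_W,q_v$. If they are independent, their solution space has real dimension $4N+\sum_{\mathcal V_2}(2-2s_v)$. Adding two for each $p_v$ gives the bound.

A dependence $\omega$ among the equations satisfies $\sum_W\omega_{vW}=0$ for each $v$, and $\sum_v\omega_{vW}=\sum_v\omega_{vW}p_v=0$ for each $W$. Since $p$ is generic, the rank is locally constant, and our solution extends differentiably to nearby $p$. Differentiating with respect to $p_v$ and pairing with $\omega$ gives $\sum_W\omega_{vW}a_W=0$.

So $(a_W\omega_{vW})$ is again a dependence. Iterating gives $\sum_W\omega_{vW}a_W^j=0$ for all $j\ge0$. The similarities of the bodies containing $v$ are distinct and agree at $p_v$, so their coefficients $a_W$ are distinct. By the Vandermonde determinant, $\omega=0$. ∎

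The cubic curves in the next proof are the critical curves of [11].

**Lemma 6.** Let $v$ lie in no body, and let $U$ be a set of $j$ neighbors of $v$. Then $\operatorname{td}(X_v\mid X_u,\ u\in U)$ is at most the following value.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $v$ passive | 4 | 3 | 2 | 2 | 2 | 1 | 1 | 1 | 1 |
| $v$ a sensor | 5 | 4 | 3 | 2 | 2 | 1 | 1 | 0 | 0 |

*Proof.* All transcendence degrees below are taken over the data of $U$. For five neighbors numbered $1,\dots,5$, put $u_i=(q_i-q_5)/(p_i-p_5)$ for $i\le4$.

*Passive $v$.* Its neighbors are sensors. Given $p_v$, each of them places $q_v$ on a line, and two of them determine $q_v$ because $q$ is generic. This gives the entries with $j\le4$.

Let $j\ge5$, and suppose that $p_v$ has transcendence degree two. The equations
$$(w-w_0q_i)(y-\bar p_i)=\gamma_i^2\,(w'-w_0\bar q_i)(x-p_i),\qquad i=1,\dots,5,$$
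have the solution $(w_0,w,w')=(1,q_v,\bar q_v)$ at $(x,y)=(p_v,\bar p_v)$. So they have a nonzero solution for all $(x,y)\in\mathbb C^2$.

Take $x=p_5$ and $y\ne\bar p_5$. Then $w=w_0q_5$. Also $w_0\ne0$, since otherwise $w'=0$ as well. With $w_0=1$ we get
$$w'=\bar q_i+u_i\gamma_i^{-2}(y-\bar p_i),\qquad i\le4 .$$
Varying $y$ shows that $u_i\gamma_i^{-2}$ is a constant $\bar a$, and that $q_i=\mu(p_i)$ for $i\le4$, where $\mu(z)=az+b$. Letting another neighbor play the role of $5$ gives $q_5=\mu(p_5)$ too. Then $u_i=a$ and $\gamma_i^2=a/\bar a$. So $\mu(p_v)$ lies on the lines that determine $q_v$. Hence $v$ lies in a body, a contradiction.

*Sensor $v$.* One neighbor determines $\gamma_v$ from $(p_v,q_v)$. Given $p_v$, two neighbors place $q_v$ on a circle. Three determine it, since the circles through $q_v,q_1,q_2$ and through $q_v,q_1,q_3$ meet only in $q_1$ and $q_v$. This gives the entries with $j\le4$, and it remains to bound the transcendence degree of $p_v$.

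Consider the matrix with rows
$$\big(y-\bar p_i,\ \ q_i(y-\bar p_i),\ \ x-p_i,\ \ \bar q_i(x-p_i)\big),\qquad i\in U .$$
Each number $\bar\gamma_v(q_v-q_i)(\bar p_v-\bar p_i)$ is real, so the matrix has rank at most three at $(x,y)=(p_v,\bar p_v)$. Say that a polynomial *vanishes at the vertex $i$* if it vanishes at $(p_i,\bar p_i)$. The minor $\Delta_I(x,y)$ on a set $I$ of four rows vanishes at $v$ and at every vertex of $I$. It has degree at most two in each variable and has no term $x^2y^2$.

We claim that any five neighbors contain a set $I$ with $\Delta_I\not\equiv0$. Otherwise their rows have a nonzero kernel vector $(c_1,c_2,c_3,c_4)$ for all $(x,y)$. For $x=p_5$ and $y\ne\bar p_5$ this gives $c_1=-c_2q_5$ and
$$c_2u_i(y-\bar p_i)=c_3+c_4\bar q_i,\qquad i\le4,$$
where necessarily $c_2\ne0$. Using two values of $y$, we find constants with $u_i=a+b\bar q_i$ and $u_i\bar p_i=a'+b'\bar q_i$. So $p_i=M(q_i)$ for $i\le4$, where $M(w)=(\bar a'+\bar b'w)/(\bar a+\bar bw)$ is a Möbius map. Letting another neighbor play the role of $5$ gives a Möbius map that agrees with $M$ at three points. Hence $p_5=M(q_5)$.

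It follows that $u_i=(q_i-q_5)/(M(q_i)-M(q_5))$ is a constant multiple of $\bar a+\bar bq_i=\bar u_i$. So the four numbers $a+b\bar q_i$ are collinear, and $b=0$ because $q$ is generic. Thus $M^{-1}$ is a similarity. Since three neighbors determine $q_v$, it maps $p_v$ to $q_v$. So $v$ lies in a body, a contradiction. This proves the claim and the entries for $j=5,6$.

Let $j\ge7$, and suppose that $p_v$ has transcendence degree one. Over the algebraic closure of the data of $U$, the polynomials vanishing at $v$ are then the multiples of one irreducible $\zeta(x,y)$. This $\zeta$ divides every $\Delta_I$. Complex conjugation shows that it has the same degree in $x$ as in $y$, and this degree is one or two. Since $p$ is generic, a nonzero combination of $k$ given monomials vanishes at no more than $k-1$ vertices.

If the degree is one, $\zeta$ vanishes at $v$ and at no more than two neighbors. Among five other neighbors choose $I$ with $\Delta_I\not\equiv0$. Then $\Delta_I/\zeta$ is a nonzero combination of $1,x,y,xy$ that vanishes at four vertices, which is impossible.

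If the degree is two, every nonzero $\Delta_I$ is a scalar multiple of $\zeta$. So $\zeta$ involves at most eight monomials, and it does not vanish at some neighbor $i_0\in U$. Every minor containing row $i_0$ is then identically zero. That row is nonzero, so the matrix has rank at most three over $\mathbb C(x,y)$. This contradicts the claim. ∎

We next prove Theorem 4.

*Sufficiency of 8-connectivity.* Let $\partial W$ be the set of vertices of a body $W$ that have a neighbor outside $W$. Either $\partial W=W$ or $\partial W$ separates the graph, so $|\partial W|\ge\min\{|W|,8\}$. Put $\lambda_{vW}=4/\min\{|W|,8\}$ for $v\in\partial W$, and $\lambda_{vW}=0$ otherwise. Then $\lambda_{vW}\le2/3$ and $\sum_v\lambda_{vW}\ge4$.

Order $\mathcal V$ uniformly at random. Let $t_v$ be the transcendence degree of $X_v$ over $X_0$ and the data of the earlier vertices. Define $c_v=t_v+\sum_W\lambda_{vW}$, with $4-2s_v$ added when $v\in\mathcal V_2$. By Lemma 5, every ordering satisfies
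$$\operatorname{td}(p,q)\le\operatorname{td}(X_0)+\sum_vt_v\le\sum_vc_v .$$
It suffices to show that $\mathbb E\,c_v\le2$ for each $v$. Among eight fixed neighbors of $v$, the number $j$ that precede $v$ is uniform on $\{0,\dots,8\}$.

*Case 1: $s_v=0$.* The two rows in Lemma 6 sum to $17$ and $18$. So $\mathbb E\,c_v=\mathbb E\,t_v\le2$.

*Case 2: $s_v\ge2$.* The points $p_v$ and $q_v$ are determined by $X_0$. So $t_v\le1$, and $t_v=0$ when $j\ge1$. Hence $\mathbb E\,c_v\le\frac19+\frac23s_v+4-2s_v<2$.

In the remaining cases $v$ lies in exactly one body $W$, and $q_v=\mu_W(p_v)$. For $u\notin W$, the function
$$f_u(z)=\frac{\mu_W(z)-q_u}{z-p_u}$$
has a pole at $p_u$, because $q_u\ne\mu_W(p_u)$. The turn of an edge $vu$ has the argument of $f_u(p_v)$.

*Case 3: $v$ is a sensor with no neighbor in $W$.* Then $t_v\le3$, and $t_v\le2$ when $j\ge1$. If two neighbors $u,u'$ precede $v$, the function $f_u/f_{u'}$ is real at $p_v$. It is nonconstant, having a pole at $p_u$. So $p_v$ lies on a known curve and $t_v\le1$. Hence $\mathbb E\,c_v\le\frac{3+2+7}9+\frac23=2$.

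*Case 4: $v$ is passive, or is a sensor with a neighbor in $W$.* For such a sensor, $\gamma_v=a_W/|a_W|$. So $t_v\le2$ in either situation, and we are done if $v\notin\partial W$. If a neighbor $u\notin W$ precedes $v$, the turn of $vu$ is known, being $\gamma_v$ or $\gamma_u$. Then $f_u(p_v)$ has a known argument, and $t_v\le1$.

For $v\in\partial W$ and $|W|\ge8$, this gives $\mathbb E\,c_v\le\frac32+\frac12=2$. For $|W|\le7$, the vertex $v$ has at least two neighbors outside $W$, and $\mathbb E\,c_v\le\frac43+\frac23=2$.

Thus $\operatorname{td}(p,q)\le2n$, which is the required contradiction.

*Insufficiency of 7-connectivity.* We adapt the construction of [17]. Replace each of the $14$ vertices of $K_{7,7}$ by a block $K_{8,8}$ with one side of sensors and one side of passive nodes. Replace each of the $49$ edges by a link from a sensor in one of its two blocks to a passive node in the other. Choose all ends of links to be distinct. The sensors form a vertex cover.

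Deleting at most six nodes leaves each block connected and destroys at most six links. As $K_{7,7}$ is 7-edge-connected, the new graph is 7-connected.

Give each block its own infinitesimal similarity, for $56$ parameters in total. All angles are preserved to first order if each link rotates at the same rate as the block containing its sensor. These are $49$ linear conditions. So at every configuration the Jacobian has a kernel of dimension at least $7>4$, and $\mathcal T_{\mathcal S}$ is not generically ISAR. ∎

## References

[1] G. Laman, "On graphs and rigidity of plane skeletal structures," *J. Eng. Math.*, vol. 4, 1970.

[2] B. Jackson and T. Jordán, "Connected rigidity matroids and unique realizations of graphs," *J. Combin. Theory Ser. B*, vol. 94, 2005.

[3] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Autom. Control*, vol. 61, 2016.

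[4] G. Jing, G. Zhang, H. W. J. Lee, and L. Wang, "Angle-based shape determination theory of planar graphs with application to formation stabilization," *Automatica*, vol. 105, 2019.

[5] L. Chen, M. Cao, and C. Li, "Angle rigidity and its usage to stabilize multiagent formations in 2-D," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[6] J. Huang and G. Jing, "Signed angle rigid graphs for network localization and formation control," arXiv:2505.19945, 2025.

[7] J. Huang, G. Jing, K. Zhao, and Y. Song, "Equivalent graphical conditions for angle rigidity and angle-based network localization," arXiv:2611.02764, 2026.

[8] S. Dewar, G. Grasegger, A. Nixon, Z. Rosen, W. Sims, M. Sitharam, and D. Urizar, "Angular constraints on planar frameworks," arXiv:2403.16145, 2024.

[9] J. F. Presenza, L. J. Colombo, I. Mas, and J. I. Giribet, "Angle rigidity for pose estimation in time-varying multi-robot networks," arXiv:2604.11754, 2026.

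[10] K. Åström and M. Oskarsson, "Solutions and ambiguities of the structure and motion problem for 1D retinal vision," *J. Math. Imaging Vis.*, vol. 12, 2000.

[11] K. Åström and F. Kahl, "Ambiguous configurations for the 1D structure and motion problem," *J. Math. Imaging Vis.*, vol. 18, 2003.

[12] M. Oskarsson, K. Åström, and N. C. Overgaard, "Classifying and solving minimal structure and motion problems with missing data," in *Proc. IEEE Int. Conf. Computer Vision*, 2001.

[13] W. Whiteley, "Some matroids from discrete applied geometry," in *Matroid Theory*, Contemp. Math., vol. 197, 1996.

[14] J. L. Martin, "Geometry of graph varieties," *Trans. Amer. Math. Soc.*, vol. 355, 2003.

[15] D. J. Jacobs and B. Hendrickson, "An algorithm for two-dimensional rigidity percolation: The pebble game," *J. Comput. Phys.*, vol. 137, 1997.

[16] S. Tanigawa, "Sufficient conditions for the global rigidity of graphs," *J. Combin. Theory Ser. B*, vol. 113, 2015.

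[17] L. Lovász and Y. Yemini, "On generic rigidity in the plane," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[18] A. Frank, "A weighted matroid intersection algorithm," *J. Algorithms*, vol. 2, 1981.

[19] S. Villányi, "Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$," *J. Combin. Theory Ser. B*, vol. 173, 2025.

[20] W. Whiteley, "A matroid on hypergraphs, with applications in scene analysis and geometry," *Discrete Comput. Geom.*, vol. 4, 1989.
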